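# Asynchronous Distributed ADMM with Unknown and Unbounded Delays: Unconditional Convergence and Optimality on Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous alternating direction method of multipliers (ADMM) solves convex consensus problems for every penalty parameter, but it runs at the pace of the slowest worker. We construct an asynchronous master-worker ADMM that keeps this guarantee and uses no prior information about the delays. With arbitrary fixed penalties, its iterates converge to a Karush-Kuhn-Tucker (KKT) point for all closed proper convex costs, provided that such a point exists and every worker reports infinitely often. With self-tuned parameters and Lipschitz local costs, its error bound is within a universal constant factor of the best possible on every arrival schedule and at every iteration. This holds even against deterministic methods that know the whole schedule in advance. In particular, the running time is governed by the mean of the workers' round-trip times, whereas synchronous methods must pay for the maximum. We also prove that the two asynchronous implementations studied by Chang, Hong, Liao and Wang can diverge on convex problems for every choice of their parameters, with delays of two and three.

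## I. Introduction

### A. Background

Consider a master and $N$ workers that cooperate to solve
$$\min_{x\in\mathbb R^n}\ F(x)=\sum_{i=1}^N f_i(x)+h(x).\tag{1}$$
Worker $i$ holds $f_i$, the master holds $h$, and all these functions are closed, proper and convex. The distributed ADMM [3] asks very little of such a problem. If a KKT point exists, it converges for every penalty, at an $O(1/k)$ ergodic rate, without any smoothness [4], [5]. However, each iteration lasts until the last worker has reported.

Chang, Hong, Liao and Wang [1] analyzed an asynchronous distributed ADMM (AD-ADMM) in which the master proceeds with the reports it has. Their theorem allows non-convex costs. Even for convex costs, it requires Lipschitz gradients, a large penalty, a delay bound $\tau$, and a proximal weight of order $\tau^2$. They also found that moving the multiplier update from the workers to the master changes the convergence behavior completely.

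Their work raises two questions. Does some implementation retain the unconditional guarantee of the ADMM? How much time can asynchrony save, and can the full saving be obtained without knowing the delays?

### B. Related Works

Most analyses of asynchronous ADMM for general convex costs rely on randomness. Zhang and Kwok [6] assume equal arrival probabilities, and [7], [8] activate nodes at random. The fixed-point methods in [9], [10] allow unbounded delays but sample the updated block at random.

Among deterministic results, the linear rates in [2] need smoothness and a form of strong convexity. The method of [11] tolerates arbitrary delays for smooth $f_i$. Projective splitting [12] handles general monotone operators under bounded delays. Optimal time complexities with heterogeneous workers have been developed for stochastic gradient oracles [13], [14].

The closest rate result is due to Zhang and Jaillet [15]. Their primal-dual method feeds each dual block with sums of primal iterates, as ours does, and its rate depends on an average of the blocks' update periods. Those periods are fixed in advance and enter the update formulas.

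### C. Contributions

We propose the *metered ADMM*, in which the master assigns each iteration a weight according to the arrivals seen so far. We prove three results.

1. With fixed penalties, the method converges for all convex problems with a KKT point, with no delay bound and no statistical assumption. On a synchronous schedule it is the ADMM of [1] (Theorem 1).
2. With self-tuned parameters, it is optimal up to a factor of 84 on every schedule and at every iteration. Thus advance knowledge of the delays is worth at most a constant, independent of $N$ (Theorem 2).
3. No choice of parameters gives either implementation in [1] an unconditional guarantee (Theorem 3).

Several ingredients have known origins. Reflections underlie Douglas-Rachford splitting [4] and the wave variables used against delays in teleoperation [16]. Messages that carry their own mass recall push-sum [17], and growing quadratic anchors come from dual averaging [18]. The tuning rule was suggested by AdaGrad [19] and greedy load balancing [20]. The lower bound adapts the chain constructions of [21], [22].

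**Synopsis:** Section II describes the network model and the schemes of [1]. Section III presents the metered ADMM and proves its convergence. Section IV establishes optimality, and Section V treats the two earlier schemes. Section VI concludes. The remaining proofs are in the appendices.

## II. Network Model and Distributed ADMM

### A. Schedules and Windows

A *schedule* is a sequence of nonempty sets $\mathcal A_k\subseteq\mathcal V=\{1,\dots,N\}$, $k\ge0$, with $\mathcal A_0=\mathcal V$. At iteration $k$, the workers in $\mathcal A_k$ *arrive*. They deliver the answers to their previous jobs (none at $k=0$), the master updates its variable $z^k$, and they receive new jobs. Iteration $k$ takes place at time $t_k$, with $t_0=0$. The time between consecutive arrivals of a worker is a *round trip*.

Let $0=k_0<k_1<\cdots$ be the arrival iterations of worker $i$. Put $k_{-1}=-1$, and put $k_j=\infty$ if there is no $j$th arrival. The *windows* of worker $i$ are the sets
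$$\{l:\ k_{j-1}<l<k_{j+1}\},\qquad j\ge0,$$
and $\mathcal B_i$ denotes their collection. Iteration $k$ lies in one window of worker $i$ if $i\in\mathcal A_k$, and in two otherwise. For $k\ge1$, a window of worker $i$ ends at $k-1$ exactly when $i\in\mathcal A_k$.

For $k_j\le k<k_{j+1}$, write $r_i(k)=k_{j-1}$ and $s_i(k)=k_j$. We abbreviate these to $r$ and $s$. For a scalar sequence $\omega$, define
$$\omega(B,k)=\sum_{l\in B,\ l\le k}\omega_l .$$

### B. Distributed ADMM

The ADMM is applied to (1) after giving worker $i$ a copy $x_i$ of the variable, with constraint $x_i=z$ and multiplier $\lambda_i$. A KKT point is a pair $(x^\star,\lambda^\star)$ with
$$-\lambda_i^\star\in\partial f_i(x^\star)\quad\forall i,\qquad \sum_i\lambda_i^\star\in\partial h(x^\star).$$
The optimal value of (1) is denoted by $F^\star$.

In the AD-ADMM [1, Algorithm 2], a worker that receives $\hat z$ computes
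$$x_i=\arg\min_x\ f_i(x)+\langle\lambda_i,x\rangle+\tfrac\rho2\|x-\hat z\|^2,\qquad \lambda_i\leftarrow\lambda_i+\rho(x_i-\hat z).\tag{2}$$
The master uses the latest reports $(x_i^k,\lambda_i^k)$ to compute
$$z^k=\arg\min_z\ h(z)-\sum_i\langle\lambda_i^k,z\rangle+\tfrac\rho2\sum_i\|x_i^k-z\|^2+\tfrac\gamma2\|z-z^{k-1}\|^2,\tag{3}$$
and sends $z^k$ to the workers in $\mathcal A_k$.

In the alternative scheme [1, Algorithm 4], the workers compute only $x_i$. The master performs (3) with $\lambda_i^{k-1}$ in place of $\lambda_i^k$, sets $\lambda_i^k=\lambda_i^{k-1}+\rho(x_i^k-z^k)$ for all $i$, and sends $(z^k,\lambda_i^k)$ to each $i\in\mathcal A_k$.

## III. Metered Asynchronous ADMM

### A. Algorithm Description

The metered ADMM takes one feature from each scheme. As in the AD-ADMM, each worker computes its own multiplier. As in the alternative scheme, every master iterate contributes equally to all multipliers.

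The parameters are weights $\delta_k>0$ and positive masses $P_k,\mu_1^k,\dots,\mu_N^k$. The masses are nondecreasing in $k$, with $\mu_i^{-1}=0$. Define
$$\theta_k=\sum_{l=0}^k\delta_l,\qquad Z_k=\sum_{l=0}^k\delta_lz^l,\qquad \bar z^k=Z_k/\theta_k,$$
with $\theta_{-1}=0$ and $Z_{-1}=0$. The method starts from zero primal and dual variables. Other starting points reduce to this case by translation and by adding linear terms.

A *packet* is a triple $(u,a,m)$ consisting of a vector, a weight and a mass. Packets are added and scaled componentwise. For each worker, the master stores the job packet $J_i$ that it last sent and a held packet $H_i$.

**Algorithm 1 (Metered ADMM).**

*Worker $i$.* On receiving $(u,a,m)$, return
$$x_i=\arg\min_x\ f_i(x)+\frac{\|ax-u\|^2}{2am},\qquad \lambda_i=\frac{ax_i-u}{m}.\tag{4}$$

*Master.* Start with zero packets and $g^{-1}=0$. At iteration $k$, treat $z^k$ as an unknown in Steps 2 and 3.

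1. If $k\ge1$, receive from each $i\in\mathcal A_k$ the answer $(x_i^k,\lambda_i^k)$ to $J_i=(u,a,m)$. Set $a_i^k=a$ and add $J_i'=(u-2ax_i^k,\,-a,\,m)$ to $H_i$.
2. For every $i$, add $2(\delta_kz^k,\ \delta_k,\ \mu_i^k-\mu_i^{k-1})$ to $H_i$.
3. For $i\in\mathcal A_k$, replace both $J_i$ and $H_i$ by $H_i/2$. Let $\mathcal P_k$ be the resulting list of all $2N$ packets.
4. Find $z^k$ and $q^k\in\partial h(z^k)$ such that
$$P_kz^k=g^k+\sum_{(u,a,m)\in\mathcal P_k}\frac a{2m}(az^k-u),\qquad g^k=g^{k-1}+\sum_ia_i^k\lambda_i^k-\delta_kq^k.\tag{5}$$
5. Send $J_i$ to each $i\in\mathcal A_k$.

When worker $i$ delivers no answer at iteration $k$, we put $a_i^k=0$ and leave its multiplier unchanged, with $\lambda_i^0=0$. Every answer satisfies $-\lambda_i\in\partial f_i(x_i)$.

Let $Y_i^k=\sum_{l\le k}a_i^lx_i^l$. Induction shows that $\sum_{l\le k}a_i^l=\theta_r$ and that, after iteration $k$,
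$$J_i=(Z_s-Y_i^k,\ \theta_s-\theta_r,\ \mu_i^s),\qquad J_i+H_i=2(Z_k-Y_i^k,\ \theta_k-\theta_r,\ \mu_i^k).\tag{6}$$

The only further requirement on the parameters is
$$\Lambda_k:=\sum_{(u,a,m)\in\mathcal P_k}\frac{a^2}{2m}\ \le\ P_k.\tag{7}$$
Each vector $u$ contains $z^k$ with a nonnegative coefficient, which is positive for held packets. Hence the coefficient of $z^k$ in the sum over $\mathcal P_k$ in (5) is less than $\Lambda_k$. Under (7), equation (5) therefore has a unique solution, given by one proximal step on $h$.

**Fixed-penalty rule.** Choose $\rho_1,\dots,\rho_N>0$ and $\gamma>0$, and let $\bar\rho=\sum_i\rho_i$. Set $\mu_i^k=1/\rho_i$ and $P_k=\bar\rho+\gamma$. Let $\delta_k$ be the positive root of the quadratic equation
$$\Lambda_k=\sum_i\rho_i\sum_{B\in\mathcal B_i,\ B\ni k}\delta(B,k)^2=\bar\rho.\tag{8}$$
The first equality follows from (6). We have $\delta_0=1$. For $k\ge1$, a positive root exists because at least one window has just ended.

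Under this rule, (4) and (6) give $\lambda_i^k=\rho_i(Y_i^k-Z_r)$. Thus (4) is exactly the ADMM step (2), with penalty $\rho_i(\theta_s-\theta_r)$ and with
$$\hat z=\frac{Z_s-Z_r}{\theta_s-\theta_r},$$
the average of the iterates produced since the worker's previous job was sent. If $\mathcal A_k=\mathcal V$ for all $k$ and $\rho_i=\rho$, then $\delta_k=1$ and the master's step is (3); see (13) below.

### B. Convergence Analysis

**Assumption 1.** Problem (1) has a KKT point $(x^\star,\lambda^\star)$.

**Assumption 2.** Every worker arrives infinitely often.

Define $L=(\bar\rho/\min_i\rho_i)^{1/2}$ and $\Omega=(\bar\rho+\gamma)\|x^\star\|^2+\sum_i\|\lambda_i^\star\|^2/\rho_i$.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with the fixed-penalty rule and any $\rho_i>0$, $\gamma>0$.*

*(a) The sequence $(z^k,\lambda^k)$ converges to a KKT point.*

*(b) Let $\bar x_i^k=Y_i^k/\theta_{r_i(k)}$ and $c=3+\sqrt{\bar\rho/\gamma}$. Whenever $\theta_k>L$,*
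$$\Big|\sum_if_i(\bar x_i^k)+h(\bar z^k)-F^\star\Big|\le\frac{c\,\Omega}{\theta_k-L},\qquad \Big(\sum_i\rho_i\|\bar x_i^k-\bar z^k\|^2\Big)^{1/2}\le\frac{c\sqrt\Omega}{\theta_k-L}.$$

*(c) We have $\theta_k\to\infty$. If the round trips of worker $i$ last at most $T_i$, then $\theta_k\ge t_k/(\sqrt5\,T)$, where $T^2=\sum_i\rho_iT_i^2/\bar\rho$.*

No condition links the parameters to the costs or to the delays. With equal penalties, the rate in time already depends on the root mean square of the $T_i$ instead of their maximum.

### C. Proof of Theorem 1

The analysis rests on an exact energy identity. For a packet $p=(u,a,m)$, let $E_p(x,\lambda_i)=\|u-ax+m\lambda_i\|^2/(4m)$. Using the packets after iteration $k$, define
$$V_k(x,\lambda)=\frac{P_k-\Lambda_k}2\|z^k-x\|^2+\sum_i\big[E_{J_i}(x,\lambda_i)+E_{H_i}(x,\lambda_i)\big],$$
$$S_k(x,\lambda)=\sum_{l\le k}\Big[\delta_l\Big\langle q^l-\sum_i\lambda_i,\ z^l-x\Big\rangle+\sum_ia_i^l\langle\lambda_i-\lambda_i^l,\ x_i^l-x\rangle\Big].$$

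**Lemma 1.** *For any parameters satisfying (7), there are numbers $D_l\ge0$ such that, for all $k$, $x$ and $\lambda$,*
$$S_k(x,\lambda)+V_k(x,\lambda)+\sum_{l\le k}D_l=\frac{P_k}2\|x\|^2+\sum_i\frac{\mu_i^k}2\|\lambda_i\|^2.\tag{9}$$
*Under the fixed-penalty rule, put $U_j^k(x)=\sum_{j<l\le k}\delta_l(z^l-x)$. For $k\ge1$ and $i\in\mathcal A_k$, put*
$$c_i^k=\theta_{k-1}-\theta_{r_i(k-1)},\qquad \varepsilon_i^k=U^k_{r_i(k-1)}(z^k)+(\lambda_i^k-\lambda_i^{k-1})/\rho_i.\tag{10}$$
*Then*
$$V_k(x,\lambda)=\frac\gamma2\|z^k-x\|^2+\sum_i\frac{\rho_i}2\Big[\Big\|U_r^k(x)+\frac{\lambda_i-\lambda_i^k}{\rho_i}\Big\|^2+\|U_s^k(x)\|^2\Big],\tag{11}$$
*and, for $k\ge1$,*
$$D_k=\frac\gamma2\|z^k-z^{k-1}\|^2+\sum_{i\in\mathcal A_k}\frac{\rho_i}2\|\varepsilon_i^k\|^2,\tag{12}$$
$$\gamma(z^k-z^{k-1})+\delta_k\Big(q^k-\sum_i\lambda_i^k\Big)=\sum_{i\in\mathcal A_k}\rho_ic_i^k\varepsilon_i^k-\delta_k\sum_i\rho_i\big[U_r^k(z^k)+U_s^k(z^k)\big].\tag{13}$$

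**Proof:** See Appendix A. ∎

At a KKT point, every term of $S_k$ is nonnegative by monotonicity. Under the fixed-penalty rule, it follows that $V_k(x^\star,\lambda^\star)$ is nonincreasing and at most $\Omega/2$, and that $\sum_kD_k<\infty$. By (8), we have $\delta_k\le1$ and every window has weight at most $L$. Hence (11) shows that $z^k$ and $\lambda^k$ are bounded.

A window can contain arbitrarily many iterations, so small individual steps do not rule out drift within it. The next lemma does. Let $I(\sigma,w)=\{k\ge1:\sigma<\theta_k\le\sigma+w\}$.

**Lemma 2.** *In the setting of Theorem 1, the following hold for every $w>0$.*

*(i) $\sup_\sigma\sum_{k\in I(\sigma,w)}\sqrt{\delta_k}<\infty$.*

*(ii) The diameter of $\{(z^k,\lambda^k):k\in I(\sigma,w)\}$ tends to zero as $\sigma\to\infty$.*

**Proof:** See Appendix B. ∎

**Proof of Theorem 1:** We begin with (c). Assumption 2 gives $r_i(k)\to\infty$. If $\theta_k$ were bounded, then $\Lambda_k\to0$, contrary to (8).

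Next put $\phi_k=t_k/(\sqrt5\,T)$ and $\phi_{-1}=0$. Suppose that $k$ is the first index with $\theta_k<\phi_k$. Then $\theta_k-\theta_l<\phi_k-\phi_l$ for all $l<k$, so
$$\Lambda_k=\sum_i\rho_i\big[(\theta_k-\theta_r)^2+(\theta_k-\theta_s)^2\big]<\sum_i\rho_i\frac{4T_i^2+T_i^2}{5T^2}=\bar\rho .$$
This again contradicts (8).

For (a), note that the weights in $I(\sigma,2)$ sum to at least one when $\sigma\ge1$. By Lemma 2(i), $\delta_k$ cannot tend to zero. Choose a subsequence on which $\delta_k\ge\underline\delta>0$ and $(z^k,\lambda^k)\to(x^\infty,\lambda^\infty)$.

Lemma 2(ii) shows that the $U$ terms in (13) tend to zero. Since $D_k\to0$, we get $q^k-\sum_i\lambda_i^k\to0$ on the subsequence. The graph of $\partial h$ is closed, so $\sum_i\lambda_i^\infty\in\partial h(x^\infty)$.

For $k$ in the subsequence, consider the first job sent to worker $i$ at or after iteration $k$. Let it be answered at iteration $k'$. Its weight satisfies $a_i^{k'}\ge\underline\delta$, and $\theta_{k'}-\theta_k\le L+1$. By Lemma 2(ii), its center $\hat z$ tends to $x^\infty$, and both $\lambda_i^{k'-1}$ and $\lambda_i^{k'}$ tend to $\lambda_i^\infty$. Therefore
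$$x_i^{k'}=\hat z+\frac{\lambda_i^{k'}-\lambda_i^{k'-1}}{\rho_ia_i^{k'}}\to x^\infty,$$
which gives $-\lambda_i^\infty\in\partial f_i(x^\infty)$.

Thus $(x^\infty,\lambda^\infty)$ is a KKT point, and $V_k(x^\infty,\lambda^\infty)$ is nonincreasing. By (11) and Lemma 2(ii), it tends to zero on the subsequence, and hence on the whole sequence. Formula (11) now gives $z^k\to x^\infty$, and then $\lambda^k\to\lambda^\infty$.

For (b), the relation $\lambda_i^k=\rho_i(Y_i^k-Z_r)$ gives
$$\theta_r(\bar z^k-\bar x_i^k)=\Big[U_r^k(x^\star)+\frac{\lambda_i^\star-\lambda_i^k}{\rho_i}\Big]-\frac{\lambda_i^\star}{\rho_i}-(\theta_k-\theta_r)(\bar z^k-x^\star).$$
Use the norm $(\sum_i\rho_i\|\cdot\|^2)^{1/2}$. By (8), (11) and the bound $V_l(x^\star,\lambda^\star)\le\Omega/2$ for all $l$, the three terms have norms at most $\sqrt\Omega$, $\sqrt\Omega$ and $\sqrt{\bar\rho\Omega/\gamma}$. Since $\theta_r\ge\theta_k-L$, the residual bound follows, with constant $c-1$.

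The convex functions
$$f_i(y)-f_i(x^\star)+\langle\lambda_i^\star,y-x^\star\rangle,\qquad h(y)-h(x^\star)-\Big\langle\sum_i\lambda_i^\star,y-x^\star\Big\rangle$$
are nonnegative. Applying the subgradient inequality and Jensen's inequality to $S_k(x^\star,\lambda^\star)\le\Omega/2$ therefore yields
$$0\le\sum_if_i(\bar x_i^k)+h(\bar z^k)-F^\star+\sum_i\langle\lambda_i^\star,\bar x_i^k-\bar z^k\rangle\le\frac\Omega{2(\theta_k-L)}.$$
The Cauchy-Schwarz inequality and the residual bound complete the proof. ∎

## IV. Optimality on Every Schedule

### A. Self-Tuned Parameters and Main Result

In this section, $f_i$ is $G_i$-Lipschitz with $G_i>0$, and (1) has a minimizer $x^\star$ with $\|x^\star\|\le R$. The function $h$ may still take infinite values. Assumption 2 is not needed. Define
$$e_i(\omega,k)=\Big(\sum_{B\in\mathcal B_i}\omega(B,k)^3\Big)^{1/2},\qquad \Gamma_K=\min_\omega\sum_iG_i\,e_i(\omega,K),\tag{14}$$
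where $\omega$ ranges over probability vectors on $\{0,\dots,K\}$. The minimizer depends on the whole schedule up to $K$. The following rule uses only the arrivals observed so far.

**Self-tuned rule.** Generate numbers $\eta_k>0$ recursively. Write $e_i^k=e_i(\eta,k)$ and, for $B\in\mathcal B_i$,
$$\ell(B,k)=\max_{l\in B,\ l\le k}\ \eta(B,l)^2/e_i^l .$$
Let $\eta_k$ be the smallest positive solution of the scalar equation
$$\sum_iG_i\sum_{B\in\mathcal B_i,\ B\ni k}\ell(B,k)=1.\tag{15}$$
With $\Phi_k=\sum_iG_ie_i^k$, set
$$\delta_k=\eta_k\sqrt{\Phi_k},\qquad \mu_i^k=\frac{Re_i^k}{G_i},\qquad P_k=\frac{3\Phi_k}{2R}.\tag{16}$$

The left side of (15) is continuous in $\eta_k$ and tends to infinity with it. As $\eta_k\downarrow0$, its limit is zero for $k=0$. For $k\ge1$ the limit is less than one, because a window has just ended. So the rule is well defined, and the masses are nondecreasing.

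We compare this method with every *informed method*. By this we mean a deterministic method that is given $h$, $R$, the $G_i$, the horizon $K$ and the entire schedule. At each iteration it sends one point to each arriving worker. At that worker's next arrival, it learns the value, a subgradient and the proximal points of $f_i$ at that point, for all step sizes. It may perform unlimited computation and output any point at iteration $K$.

**Theorem 2.** *The following hold for every schedule and every $K\ge0$.*

*(a) Algorithm 1 with the self-tuned rule satisfies*
$$F(\bar z^K)-F^\star\le12\,R\,\Gamma_K .$$

*(b) In dimension $n=2(2N+1)(K+2)$, for every informed method there is a problem in the above class on which its output $x$ satisfies*
$$F(x)-F^\star\ge R\,\Gamma_K/7 .$$

The next corollary quantifies the time saved by asynchrony.

**Corollary 1.** *Let $K$ be the last iteration completed by time $t\ge T_{\max}=\max_iT_i$.*

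*(a) If the round trips of worker $i$ last at most $T_i$, the self-tuned method has error at most $32R\sum_iG_iT_i/t$. It does not need to know the $T_i$.*

*(b) If they last at least $T_i$, every informed method has worst-case error at least $R\sum_iG_iT_i/(21t)$. If the schedule is also synchronous, the worst-case error is at least $RT_{\max}\sum_iG_i/(14t)$.*

For equal $G_i$, the optimal speedup is therefore the ratio of the maximum round-trip time to the mean, up to constants. With one very slow worker, this ratio approaches $N$.

### B. Proof of Theorem 2 and Corollary 1

**Proof of Theorem 2(a):** First we verify (7). Fix $i$ and $k$, and let $B$ and $B'$ be the windows of worker $i$ that start at $r+1$ and $s+1$. By (6), the job packet has weight $\delta(B,s)$ and mass $\mu_i^s$. The held packet has weight $\delta(B,k)+\delta(B',k)$ and mass at least $\mu_i^k$. Their contribution to $\Lambda_k$ is at most
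$$\frac{\delta(B,s)^2}{2\mu_i^s}+\frac{\delta(B,k)^2+\delta(B',k)^2}{\mu_i^k}.$$
Since $\delta_l\le\eta_l\sqrt{\Phi_k}$ for $l\le k$, equations (15) and (16) give $\Lambda_k\le3\Phi_k/(2R)=P_k$.

Second, we bound the error in terms of $\Phi_K$. Choose $\lambda_i\in-\partial f_i(\bar z^K)$. Then $\|\lambda_i\|\le G_i$, and $\bar z^K$ minimizes $\varphi_i=f_i+\langle\lambda_i,\cdot\rangle$. The terms of $S_K(x^\star,\lambda)$ that come from worker $i$ sum to at least
$$\sum_{l\le K}a_i^l\big[\varphi_i(x_i^l)-\varphi_i(x^\star)\big]\ge\theta_K\big[\varphi_i(\bar z^K)-\varphi_i(x^\star)\big].$$
Here we used $\sum_la_i^l\le\theta_K$ and the fact that the last bracket is nonpositive. The master's terms sum to at least
$$\theta_K\Big[h(\bar z^K)-h(x^\star)-\Big\langle\sum_i\lambda_i,\bar z^K-x^\star\Big\rangle\Big].$$
Adding these bounds and using (9), we obtain
$$\theta_K\big[F(\bar z^K)-F^\star\big]\le\frac{P_KR^2}2+\sum_i\frac{\mu_i^KG_i^2}2=\frac54R\,\Phi_K.\tag{17}$$

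Third, we bound $\theta_K$ from below. The function $e_i(\cdot,k)$ is the $3/2$ power of a seminorm and is therefore convex. Convexity in the coordinate $\eta_k$ gives
$$e_i^k-e_i^{k-1}\le\frac32\eta_k\sum_{B\in\mathcal B_i,\ B\ni k}\frac{\eta(B,k)^2}{e_i^k},$$
where $e_i^{-1}=0$. By (15), $\Phi_k-\Phi_{k-1}\le\frac32\eta_k$. Hence
$$\theta_K\ge\frac23\sum_{k\le K}(\Phi_k-\Phi_{k-1})\sqrt{\Phi_k}\ge\frac49\Phi_K^{3/2}.\tag{18}$$

Finally, we compare $\Phi_K$ with $\Gamma_K$. For each window $B\in\mathcal B_i$ that meets $[0,K]$, let $l_B$ attain the maximum in $\ell(B,K)$, and put $y_B=\eta(B,l_B)^3$. Order these windows by $l_B$, breaking ties arbitrarily. Then $(e_i^{l_B})^2\ge\sum_{B'\le B}y_{B'}$. Comparison with the integral of $y^{-3/4}$ gives
$$\sum_{B}\ell(B,K)^{3/2}\le\sum_B\frac{y_B}{(\sum_{B'\le B}y_{B'})^{3/4}}\le4\Big(\sum_By_B\Big)^{1/4}\le4\,(e_i^K)^{1/2}.$$

Let $\omega$ attain the minimum in (14). Average (15) over $k$ with weights $\omega_k$. Then apply Hölder's inequality, first over windows and then over workers:
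$$1\le\sum_iG_i\sum_{B\in\mathcal B_i}\omega(B,K)\,\ell(B,K)\le4^{2/3}\sum_iG_i\,e_i(\omega,K)^{2/3}(e_i^K)^{1/3}\le(4\Gamma_K)^{2/3}\Phi_K^{1/3}.$$
Thus $\Phi_K^{-1/2}\le4\Gamma_K$. Together with (17) and (18), this bounds the error by $\frac{45}4R\Gamma_K$. ∎

For the lower bound, we use a chain of coordinates $0,\dots,K+1$, one of which is revealed at each iteration. Only windows that meet $[0,K]$ are considered. Each such window $B$ ties together the coordinates in
$$B^+=\bigcup_{l\in B,\ l\le K}\{l,l+1\}.$$
For $v\in\mathbb R^{K+2}$ and a probability vector $\nu$ on $\{0,\dots,K+1\}$, let
$$\Psi(v,\nu)=\sum_iG_i\Big(\sum_{B\in\mathcal B_i}\ \min_{\xi\in\mathbb R}\sum_{l\in B^+}\nu_l(v_l-\xi)^2\Big)^{1/2}.$$

**Lemma 3.** *There is a $\nu$ such that $\Psi(v,\nu)\ge\Gamma_K/\sqrt{24}$ for every $v$ with $v_0=1$ and $v_{K+1}=0$.*

**Proof:** See Appendix C. ∎

**Proof of Theorem 2(b):** Take $\nu$ from Lemma 3 and write $\mathbb R^n=\mathbb R^d\times\mathbb R^d$. Let $b_0,\dots,b_{K+1}\in\mathbb R^d$ be orthonormal vectors, to be chosen below.

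For the $j$th window $B$ of worker $i$, consider the vectors in $\operatorname{span}\{b_l:l\in B^+\}$ that are orthogonal to $\sum_{l\in B^+}\sqrt{\nu_l}\,b_l$. Place this subspace in the first factor of $\mathbb R^n$ if $j$ is even, and in the second if $j$ is odd. Since $B^+\subseteq(k_{j-1},k_{j+1}]$, the subspaces of a given worker are mutually orthogonal. Let $Q_i$ be the orthogonal projector onto their sum, and define
$$f_i(x)=G_i\|Q_ix\|,\qquad h=\text{the indicator function of }\big\{(y,y):\langle b_0,y\rangle=R\sqrt{\nu_0/2}\big\}.$$

Each $f_i$ is convex and $G_i$-Lipschitz. For $y^\star=R\sum_l\sqrt{\nu_l/2}\,b_l$, the point $(y^\star,y^\star)$ has norm $R$ and objective value $0=F^\star$.

Suppose that $(y,y)\in\operatorname{dom}h$ and $y\perp b_{K+1}$. Define $v_l$ by $\langle b_l,y\rangle=R\sqrt{\nu_l/2}\,v_l$ whenever $\nu_l>0$. The remaining entries can be chosen so that $v_0=1$ and $v_{K+1}=0$. Then
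$$F(y,y)\ge\frac R{\sqrt2}\Psi(v,\nu)\ge\frac{R\,\Gamma_K}{\sqrt{48}}\ge\frac{R\,\Gamma_K}7.\tag{19}$$

It remains to choose the $b_l$. Fix $b_0$, which determines $h$. At the start of iteration $k=1,\dots,K$, choose $b_k$ orthogonal to the earlier $b_l$ and to both halves of all points sent so far. Choose $b_{K+1}$ in the same way after iteration $K$, and also orthogonal to both halves of the output. The dimension $d=(2N+1)(K+2)$ suffices.

A point $x$ sent to worker $i$ at iteration $k_j$ is then orthogonal to the subspaces of all its windows with index greater than $j$. So $Q_ix$ depends only on $x$ and $b_0,\dots,b_{k_{j+1}}$, which have been fixed when the answer is due. The vector $Q_ix$ determines $f_i(x)$, a subgradient, and every proximal point
$$\operatorname{prox}_{\alpha f_i}(x)=x-\min\{1,\alpha G_i/\|Q_ix\|\}\,Q_ix .$$
All answers are therefore consistent with the final problem. The output either lies outside $\operatorname{dom}h$ or satisfies (19). ∎

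**Proof of Corollary 1:** For (a), take $\omega_l=(t_{l+1}-t_l)/t$, with $t_{K+1}$ replaced by $t$. Each window of worker $i$ has $\omega$-weight at most $2T_i/t$, and these weights sum to at most two. Hence $e_i(\omega,K)\le\sqrt8\,T_i/t$. The claim follows from the bound $\frac{45}4R\Gamma_K$ proved above.

For (b), if $M$ windows of worker $i$ cover $[0,K]$, then $e_i(\omega,K)\ge1/M$ for every probability vector $\omega$. We can take $M\le t/T_i+2\le3t/T_i$. On a synchronous schedule, $M=K+1\le2t/T_{\max}$. Apply Theorem 2(b). ∎

## V. Comparison with the Two Earlier Schemes

One might hope to obtain Theorem 1 for the schemes of Section II-B by tuning $\rho$ and $\gamma$ to the delay. This is impossible. As in [1], a schedule has delay $\tau$ if every worker arrives at least once in any $\tau$ consecutive iterations.

**Theorem 3.** *Fix any $\rho>0$ and $\gamma\ge0$.*

*(a) There are strongly convex quadratics $f_1,f_2,h$ on $\mathbb R^2$ and a periodic schedule with delay two on which the AD-ADMM iterates are unbounded for almost every initial point.*

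*(b) For $N=3$ and $f_i=h=0$, there are an initial point and a periodic schedule with delay three on which the iterates of the alternative scheme are unbounded.*

The proof is given in Appendix D. The mechanism in (a) is parametric resonance. A change in one worker's speed changes the inertia of $z$, and suitably timed changes amplify a slow primal-dual oscillation. In the metered ADMM with fixed penalties, (8) holds this inertia constant.

Theorem 3 is consistent with [1]. The example in (a) has curvature that is large relative to $\rho$, and the example in (b) is not strongly convex. It shows that restrictions of the kind imposed there cannot simply be removed.

## VI. Concluding Remarks

For convex problems, the ADMM can be made asynchronous without a delay bound, a smoothness assumption or a restriction on the penalty. With self-tuned parameters, the same algorithm obtains the full benefit of asynchrony on every schedule, up to a universal constant.

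Convergence of the iterates was proved for the fixed-penalty rule, and optimality for the self-tuned rule. The lower bound concerns deterministic methods in high dimension. Randomized methods, non-convex costs and numerical performance are not addressed here.

## Appendix A: Proof of Lemma 1

Let $C_k(x,\lambda)$ be the right side of (9) minus $S_k+V_k$. By (6), the terms of $V_k$ that involve $\lambda_i$ are
$$\tfrac12\mu_i^k\|\lambda_i\|^2+\langle\lambda_i,\ Z_k-Y_i^k-(\theta_k-\theta_r)x\rangle .$$
The terms of $S_k$ that involve $\lambda_i$ are the negative of this inner product. Hence $C_k$ does not depend on $\lambda$. The function $C_k(\cdot,0)$ has zero Hessian by the definition of $\Lambda_k$, and its gradient at $z^k$ vanishes by (5). So $C_k$ is a constant.

Put $D_0=C_0$ and $D_k=C_k-C_{k-1}$, and evaluate $D_k$ at $(z^k,0)$. This gives $D_0=P_0\|z^0\|^2/2$. For $k\ge1$, it gives
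$$D_k=\frac{P_k-P_{k-1}}2\|z^k\|^2+\frac{P_{k-1}-\Lambda_{k-1}}2\|z^k-z^{k-1}\|^2+\sum_id_i,$$
where $d_i$ is the decrease of $E_{J_i}+E_{H_i}$ during iteration $k$, minus the term of worker $i$ in $S_k-S_{k-1}$.

We show that $d_i\ge0$. For an answered job $J_i=(u,a,m)$, we have $u=ax_i^k-m\lambda_i^k$. Therefore
$$E_{J_i}(x,\lambda_i)-E_{J_i'}(x,\lambda_i)=a\langle\lambda_i-\lambda_i^k,\ x_i^k-x\rangle,$$
which is exactly that worker's term in $S_k-S_{k-1}$. None of the remaining operations increases the energy at $(z^k,0)$:

- Merging satisfies $E_{J_i'+H_i}\le E_{J_i'}+E_{H_i}$, by the Cauchy-Schwarz inequality.
- Step 2 leaves $u-az^k$ unchanged and does not decrease $m$.
- Step 3 preserves energy, since $2E_{p/2}=E_p$.

This proves (9).

Under the fixed-penalty rule, both stored packets of worker $i$ have mass $1/\rho_i$. Formula (11) follows from (6), the relation $\lambda_i^k=\rho_i(Y_i^k-Z_r)$, and the parallelogram law. Only merging loses energy. The values of $u-az^k$ for $H_i$ and $J_i'$ differ by $2\varepsilon_i^k$, so the loss is $\rho_i\|\varepsilon_i^k\|^2/2$. This proves (12).

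Finally, set $\lambda=\lambda^k$ in the identity $V_{k-1}-V_k=S_k-S_{k-1}+D_k$, and differentiate in $x$ at $z^k$. Using (11) and $U_j^k(z^k)=U_j^{k-1}(z^k)$ gives (13). ∎

## Appendix B: Proof of Lemma 2

Below, $C$ denotes constants independent of $k$.

*Part (i).* Subtracting (8) at consecutive iterations gives
$$\sum_{i\in\mathcal A_k}\rho_i(c_i^k)^2=\delta_k\sum_i\rho_i\sum_{B\in\mathcal B_i,\ B\ni k}\big(2\delta(B,k)-\delta_k\big).$$
Since $\delta_k\le\delta(B,k)\le L$, the right side lies between $\bar\rho\delta_k/L$ and $4\bar\rho L\delta_k$. Thus
$$\sqrt{\delta_k}\le C\sum_{i\in\mathcal A_k}c_i^k,\qquad (c_i^k)^2\le C\delta_k.\tag{20}$$

The number $c_i^k$ is the weight of the window of worker $i$ that ends at $k-1$. For $k\in I(\sigma,w)$, all such windows lie in the set $\{l:\sigma-L-1<\theta_l\le\sigma+w\}$. This set has weight at most $w+L+2$, and each iteration belongs to at most $2N$ windows. Summing the first inequality in (20) proves (i).

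*Part (ii).* We first prove a general fact. Let $y^k$ be bounded, with $y^k-y^{k-1}\to0$. Let $\alpha_k\ge0$ satisfy $\sup_\sigma\sum_{k\in I(\sigma,w)}\sqrt{\alpha_k}<\infty$. Suppose that for every large $m$ there is a constant $C_m$ with
$$\|y^k-y^m\|^2-\|y^{k-1}-y^m\|^2\le C_m(\alpha_k+D_k)\qquad\forall k\ge1.\tag{21}$$
Then the diameter of $\{y^k:k\in I(\sigma,w)\}$ tends to zero.

Indeed, the left side of (21) is also at most $C\|y^k-y^{k-1}\|$. It is therefore at most
$$C_m'\Big(\sqrt{\alpha_k}\,\|y^k-y^{k-1}\|^{1/2}+D_k\Big),$$
and the sum of this bound over $I(\sigma,w)$ tends to zero. Take indices $k\le l$ in $I(\sigma,w)$, along a sequence $\sigma\to\infty$, such that $y^k\to y$ and $y^l\to y'$. Telescoping gives $\|y'-y^m\|\le\|y-y^m\|$ for every large $m$. Letting $y^m\to y$ along a subsequence shows that $y'=y$. The fact follows by compactness.

Apply it first to $y^k=z^k$ and $\alpha_k=\delta_k$. By (12), (13), (20) and boundedness,
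$$\gamma(z^k-z^{k-1})=-\delta_kq^k+O(\delta_k+D_k).$$
The left side of (21) is at most $2\langle z^k-z^{k-1},z^k-z^m\rangle$. Monotonicity gives $-\langle q^k,z^k-z^m\rangle\le-\langle q^m,z^k-z^m\rangle\le C_m$. So (21) holds, and (ii) follows for $z^k$.

By (10) and $\varepsilon_i^k\to0$, we now have $\lambda_i^k-\lambda_i^{k-1}\to0$. Take $y^k=\lambda_i^k$ and $\alpha_k=a_i^k$. The job weights of worker $i$ are sums of $\delta_l$ over disjoint sets, each contained in the window that ends just before the job is answered. Part (i) and subadditivity of the square root therefore give the condition on $\alpha_k$.

It suffices to check (21) when worker $i$ answers at both $k$ and $m$. If $\hat z$ is the center of the job answered at $k$, the left side is at most
$$2\rho_ia_i^k\langle x_i^k-\hat z,\ \lambda_i^k-\lambda_i^m\rangle\le2\rho_ia_i^k\langle x_i^m-\hat z,\ \lambda_i^k-\lambda_i^m\rangle\le C_ma_i^k,$$
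by monotonicity of $\partial f_i$. This proves (ii) for $\lambda^k$. ∎

## Appendix C: Proof of Lemma 3

Clipping the entries of $v$ to $[0,1]$ does not increase $\Psi$. We may therefore restrict $v$ to the compact convex set $\{v\in[0,1]^{K+2}:v_0=1,\ v_{K+1}=0\}$. The function $\Psi$ is continuous, convex in $v$ and concave in $\nu$. For such a function on compact convex sets, the minimax theorem [23] gives $\max_\nu\min_v\Psi=\min_v\max_\nu\Psi$. It thus suffices to find a suitable $\nu$ for each $v$.

Let $m_l=\min_{j\le l}v_j$, and let $\omega_l=m_l-m_{l+1}$ for $0\le l\le K$. Then $\omega$ is a probability vector. Set $\nu_l=(\omega_{l-1}+\omega_l)/2$, with $\omega_{-1}=\omega_{K+1}=0$.

If $\omega_l>0$, then $[m_{l+1},m_l]\subseteq[v_{l+1},v_l]$. Hence, for every window $B$ and every $\xi$,
$$\sum_{l\in B^+}\nu_l(v_l-\xi)^2\ge\frac12\sum_{l\in B,\ l\le K}\omega_l\big[(v_l-\xi)^2+(v_{l+1}-\xi)^2\big]\ge\frac12\sum_{l\in B,\ l\le K}\int_{m_{l+1}}^{m_l}(y-\xi)^2\,dy .$$
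The integration ranges form one interval of length $\omega(B,K)$, so the right side is at least $\omega(B,K)^3/24$. Therefore $\Psi(v,\nu)\ge\sum_iG_ie_i(\omega,K)/\sqrt{24}\ge\Gamma_K/\sqrt{24}$. ∎

## Appendix D: Proof of Theorem 3

*Part (a).* We start with a nonsmooth example. Let $\epsilon>0$ be small and let $p=(\epsilon,\sqrt{1-\epsilon^2})$. Let $f_1$ be the indicator function of $p^\perp$, let $f_2=0$, and let $h$ be the indicator function of the first axis. Worker 1 arrives at every iteration.

The form $z^k=(\zeta_k,0)$, $\lambda_1^k=-\rho\psi_kp$, $\lambda_2^k=0$ is preserved by the iteration. With $\beta=2+\gamma/\rho$, equations (2) and (3) become
$$\psi_k=\psi_{k-1}+\epsilon\zeta_{k-1},\qquad \beta\zeta_k=(\beta-1-\epsilon^2)\zeta_{k-1}+y_k-\epsilon\psi_k,\tag{22}$$
where $y_k$ is the first coordinate of $x_2^k$. Worker 2 simply returns the point it was sent. We use two phases.

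In Phase 1, worker 2 arrives at every iteration, so $y_k=\zeta_{k-1}$. Up to local errors $O(\epsilon^2)$, (22) is Euler's method with step $\epsilon$ for
$$\dot\zeta=-\alpha\psi,\qquad \dot\psi=\zeta,\tag{23}$$
with $\alpha=\alpha_1=1/\beta$.

In Phase 2, worker 2 arrives at every second iteration. At one of its arrivals, put $d=\zeta-y$, and let $\chi=(\beta-1)/\beta^2\le1/4$. Two steps of (22) give
$$\zeta^+-\zeta=d^+=-\chi d-\epsilon\frac{2\beta-1}{\beta^2}\psi+O(\epsilon^2),\qquad \psi^+=\psi+2\epsilon\zeta-\frac{\epsilon d}\beta+O(\epsilon^2),$$
where the remainders are linear in the state. The variable $\tilde\zeta=\zeta-\chi d/(1+\chi)$ satisfies
$$\tilde\zeta^+=\tilde\zeta-2\epsilon\alpha_2\psi+O(\epsilon^2),\qquad \alpha_2=\frac{2\beta-1}{2(\beta^2+\beta-1)}<\alpha_1 .$$

The quantity $|\tilde\zeta|+|\psi|+|d|$ grows by a factor of at most $1+O(\epsilon)$ per pair of steps, so it stays bounded for $O(1/\epsilon)$ steps. Moreover, $d=O(\epsilon)$ at the end of Phase 1, and this persists because $\chi\le1/4$. Thus Phase 2 tracks (23) with $\alpha=\alpha_2$, with error $O(\epsilon)$.

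Let one period consist of $\lfloor\pi/(2\epsilon\sqrt{\alpha_1})\rfloor$ iterations of Phase 1, followed by $\lfloor\pi/(4\epsilon\sqrt{\alpha_2})\rfloor$ pairs of iterations of Phase 2. As $\epsilon\to0$, each phase converges to a quarter oscillation of (23). The limiting period map sends
$$(\zeta,\psi)=(0,1)\ \mapsto\ (-\sqrt{\alpha_1},0)\ \mapsto\ \big(0,-\sqrt{\alpha_1/\alpha_2}\big).$$
By continuity of the spectral radius, the period map has spectral radius greater than one for some fixed $\epsilon>0$.

Both workers arrive at the first and last iterations of a period. A period therefore acts linearly on $(z,\lambda_1,\lambda_2)\in\mathbb R^6$, and the map above is its restriction to an invariant plane. Now replace each indicator function by $M/2$ times the squared distance to its line, and add $\|x\|^2/(2M)$ to all three functions. The proximal maps are linear and converge to the previous ones as $M\to\infty$. For large $M$, the spectral radius still exceeds one. The iterates are then unbounded for all initial points outside a proper subspace.

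*Part (b).* Let worker 3 arrive at every iteration, and workers 1 and 2 at the multiples of three. Start with $z=x_i=\lambda_3=0$ and $\lambda_1=-\lambda_2\ne0$. By symmetry, $z^k=0$ for all $k$.

Put $u_j=\lambda_1^{3j}$. The job sent to worker 1 at iteration $3j$ returns $-u_j/\rho$ at iteration $3j+3$. For $j\ge1$, the master uses the previous answer twice before this one arrives. Thus
$$u_{j+1}=u_j-2u_{j-1}-u_j=-2u_{j-1},$$
and $\|u_{2j}\|=2^j\|u_0\|$. ∎
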